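# The Optimal Cost of Exact Temperature Sampling from Black-Box Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Temperature is the standard control on the diversity of a generative model. At temperature $1/\alpha$, an output $x$ is drawn with probability proportional to $p_x^\alpha$. Likelihood-free models provide only samples, so tempering them exactly takes many model calls. The optimal order of this cost is known when $\alpha$ is an integer. We determine it for every other $\alpha>0$ and every discrete distribution $p$. Any exact sampler needs at least
$$(\lceil\alpha\rceil-\alpha)\,\frac{\sum_x p_x^{\alpha-1}}{\sum_x p_x^{\alpha}}$$
calls in expectation, even if it is tuned to $p$. We construct a sampler that does not know $p$ and attains this bound, including its leading constant, up to an additive term whose order is also unavoidable. On $K$ symbols, the minimax cost for $\alpha>1$ is therefore $(\lceil\alpha\rceil-\alpha)K+o(K)$. The previous exact method for non-integer $\alpha$ takes $\lfloor\alpha\rfloor K^{\alpha-1}+K$ calls.

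## 1. Introduction

Sharpening or flattening a learned distribution is a routine step in the use of generative models. It trades diversity against fidelity, and sampling whole answers from a power of a language model can improve its reasoning [1]. When the probabilities can be listed, one raises them to a power and renormalizes. Many models do not allow this. They turn noise into an output and never report how likely that output was.

Recent work therefore asks how to change the temperature using samples alone. Shao et al. [2] needed such a method to decode their likelihood-free language model, and gave an exact algorithm for every $\alpha>1$. Its cost can be as large as the output space when $\alpha$ is close to one, and far larger at low temperatures. The optimal order of the cost was later found for integer exponents [3], where it equals the time needed to see some output $\alpha$ times. This covers the temperatures $1/2,1/3,\dots$, but not values such as $0.7$ or $0.4$. To our knowledge, the optimal cost at the remaining temperatures was unknown.

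We settle this question. Section 3 states matching lower and upper bounds that hold at each individual distribution. Section 4 develops the sampler in three stages. Section 5 evaluates the bounds for finite vocabularies and for sequence models. All proofs are in the supplementary material.

## 2. Related work

Exact simulation from an unknown source began with coins. Keane and O'Brien [4] characterized the functions of an unknown bias that can be simulated, and fast algorithms followed [5, 6]. Mendo [7] showed that a coin of bias $r^\beta$, with $0<\beta<1$, can be produced from $r^{\beta-1}$ flips of an $r$-coin on average. He also used a sequential information inequality to show that this order is optimal as $r\to0$. The Bernoulli race [8] selects one of several coins with probability proportional to its bias.

For generative models, integer powers arise from repeated outputs. Thiede and Brahma [9] proposed to square a distribution either by drawing pairs until they agree or by stopping at the first repeat in a growing batch. The second rule is faster but in general not exact. Our integer subroutine also searches a batch for repeats. The work [3] proves that, for integer exponents, exactness is possible at the speed of the first repeat and no faster. For non-integer exponents, Shao et al. [2] draw $\lfloor\alpha\rfloor$ samples until all agree and then apply a fractional-power coin. Writing $Z_r=\sum_xp_x^r$, their expected cost is
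$$\frac{\lfloor\alpha\rfloor+Z_{\alpha-1}}{Z_\alpha}.\tag{1}$$

Integer and non-integer exponents also behave differently in estimation. For $\alpha>1$ on $K$ symbols, estimating $Z_\alpha$ to a fixed relative accuracy takes order $K^{1-1/\alpha}$ samples at integers and order $K/\log K$ otherwise [10, 11]. Our lower bound is linear in $K$, so one exact draw costs more than estimating the normalizer. Our sharp sampler uses the idea of extrapolating counts to a longer observation period, which comes from the unseen species problem [12, 13].

## 3. The cost of exact tempering

Let $p$ be an unknown distribution on a finite or countable set $\mathcal X$ of at least two labels. Fix $\alpha>0$ and put $k=\lceil\alpha\rceil$. The target distribution is
$$q_x=p_x^\alpha/Z_\alpha .$$

**Definition 1 (Exact sampler).** A sampler draws independent samples from $p$, may use its own randomness, and returns a label $Y$ after a random number $T$ of draws. It is *exact* if, for every $p$, it halts almost surely and $Y\sim q$. Its cost at $p$ is $\mathbb E T$.

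Only model calls are counted. For $\alpha<1$, no exact sampler exists on an infinite alphabet (Supplement A). In that range we take $\mathcal X$ finite and known, and state costs for $p$ of full support. For $\alpha\ge1$, our sampler needs no knowledge of $\mathcal X$. Sums and maxima in cost formulas run over the support of $p$.

**Definition 2 (Time scales).** The *waiting scale* is
$$\Lambda=\sum_x\frac{q_x}{p_x}=\frac{Z_{\alpha-1}}{Z_\alpha}.$$
The *collision scale* of integer order $j\ge1$ is $s_j=Z_j^{-1/j}=1/\|p\|_j$. We also put
$$B=\max\Big\{s_k,\ \max_x\frac{q_x}{p_x}\Big\}.$$

The waiting scale is the mean number of calls until the model produces a given label, when that label is drawn from $q$. Since $s_k\le1/p_{\max}\le\Lambda$, we always have $B\le\Lambda$. For $\alpha\ge1$ we have $B=s_k$, because $p_{\max}^{\alpha-1}/Z_\alpha\le1/\|p\|_\alpha\le s_k$.

These two quantities determine the optimal cost.

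**Theorem 1.** *Every exact sampler satisfies, at every $p$,*
$$\mathbb ET\ \ge\ \max\{(k-\alpha)\Lambda,\ B/2\}.$$

**Theorem 2.** *For every $\alpha>0$ and $\delta>0$, there is an exact sampler that satisfies, at every $p$,*
$$\mathbb ET\ \le\ (1+\delta)(k-\alpha)\Lambda+C_{\alpha,\delta}\,B .$$

Thus one sampler is within a constant factor of every other exact sampler at every distribution. For non-integer $\alpha$ its cost is $\Theta_\alpha(\Lambda)$, and the factor is at most $1+\delta+o(1)$ as $B/\Lambda\to0$. For integer $\alpha$ the first term vanishes, and the theorems recover the order found in [3].

The factor $k-\alpha$ has a simple origin. The probability of a transcript containing $n$ copies of $x$ vanishes like $p_x^n$ as $p_x\to0$, whereas the target vanishes like $p_x^\alpha$. A sampler must therefore see $x$ at least $k$ times before returning it. This overshoots the required exponent by $k-\alpha$. The surplus can only be cancelled by samples on which $x$ fails to appear, and each of those cancels about $p_x$.

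The same reasoning shows that the cost is not merely due to rare long runs. It also survives a multiplicative relaxation of exactness.

**Proposition 1.** *Suppose a sampler halts almost surely and satisfies $\Pr(Y=x)\le\gamma q_x$ for all $p$ and $x$. Then, for all $p$ and $t>0$,*
$$\Pr(T\le t)\le e\gamma\,(t\,p_{\max})^{k-\alpha}.$$

## 4. Sampling from the tempered distribution

We call the model at the ticks of a rate-one Poisson clock. Each label $x$ then arrives according to an independent Poisson process of rate $p_x$. By optional stopping, the expected number of calls equals the expected time for which the clock runs. A *window* is a fresh time interval, in which we count the arrivals of each label.

### 4.1 Sampling from an integer power

The non-integer sampler needs proposals from an integer power. They could be supplied by [3]. We give a short construction because its method of cancelling an unknown factor is needed again below.

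> **Algorithm 1** (integer power $j\ge1$). Repeat until a label is returned:
>
> 1. Run a fresh clock until some label has arrived $j$ times. Let $m$ be the elapsed time.
> 2. Observe a window of length $m$. If exactly one label has count at least $j$, and its count $n$ is at most $2j-1$, return it with probability $\binom nj/\binom{2j-1}j$.

**Proposition 2.** *Algorithm 1 returns $x$ with probability $p_x^j/Z_j$ and costs at most $C_js_j$.*

Given $m$, a trial returns $x$ with probability $p_x^j$ times a factor that is the same for all labels. A poor value of $m$ can waste a trial, but it cannot bias the output.

### 4.2 Tempering based on waiting times

Now let $\alpha$ be non-integer, and write
$$\varepsilon=k-\alpha,\qquad \beta=1-\varepsilon,\qquad \nu_x=p_x^{k-1}/Z_{k-1}.$$
For $k\ge2$, Algorithm 1 samples from $\nu$ at cost at most $C_ks_k$. For $k=1$, we take $\nu$ uniform and $Z_0=|\mathcal X|$, and sampling from $\nu$ is free.

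Let $X\sim\nu$, and let $\tau$ be the first arrival time of $X$ on a fresh clock. Since
$$\mathbb E[\tau^{-\beta}\mid X]=\Gamma(\varepsilon)\,p_X^\beta,$$
weighting by $\tau^{-\beta}$ turns $\nu$ into $q$. This weight is unbounded near zero, so we treat short and long waiting times separately.

The long part uses a subroutine $\mathrm{Wait}(H)$. It must return each $x$ with probability $\nu_x(1-e^{-p_xH})$, and otherwise return nothing.

> **Algorithm 2** (non-integer power). Put $w=k\beta/\varepsilon$. Repeat the following trial until a label is returned:
>
> 1. Obtain $m$ as in Algorithm 1, with $j=k$. Choose the short branch with probability $w/(1+w)$ and the long branch otherwise.
> 2. *Short branch.* Draw $X\sim\nu$ and observe a window of length $m$. End the trial unless $X$ has count $n\le k$ and all other labels have count below $k$. Continue with probability $n/k$. Draw $V$ with density $(\varepsilon/\beta)(v^{-\beta}-1)$ on $(0,1)$. Return $X$ if it is absent from a new window of length $mV$.
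> 3. *Long branch.* Observe a window of length $m$. End the trial unless all counts are below $k$. Draw $H$ with $\Pr(H>t)=\min\{1,(m/t)^\beta\}$. Call $\mathrm{Wait}(H)$ and return its label, if there is one.

**Proposition 3.** *Algorithm 2 is exact. If $\mathrm{Wait}(H)$ costs at most $W(H)+C_0s_k$, where $W\ge0$, then*
$$\mathbb ET\le\frac{Z_{k-1}}{\Gamma(\varepsilon)Z_\alpha}\int_0^\infty W(H)\,\beta H^{-1-\beta}\,dH+C_k(1+C_0)\,s_k^{\varepsilon}\Lambda^{\beta}.\tag{2}$$

The direct implementation of $\mathrm{Wait}(H)$ draws $X\sim\nu$ and waits for it for at most time $H$. Then $W(H)=\mathbb E\min\{\tau,H\}$, and the first term of (2) equals $\Lambda$ (Supplement E). This simple sampler already has the optimal order $O_k(\Lambda)$.

### 4.3 Forecasting the waiting time

To reach the optimal constant, we must stop paying for waits that end without an arrival. We first decide, with exactly the right probabilities, in which time bin the arrival falls. Only then do we search for a label that arrives in that bin. The decision can usually be made from much shorter observations.

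Fix an integer $M\ge2$, and define for $\lambda\ge0$
$$f_i(\lambda)=e^{-(i-1)\lambda}-e^{-i\lambda}\quad(1\le i<M),\qquad f_M(\lambda)=e^{-(M-1)\lambda}.$$
For an unknown probability measure $\mu$ on $[0,\infty)$, put $F_i=\int f_i\,d\mu$. Consider two oracles, whose answers are all independent:

- The *cheap oracle* draws $\lambda\sim\mu$ and $N\sim\mathrm{Poisson}(\lambda)$, and reports $\min\{N,L+1\}$.
- The *slow oracle* reports an index with law $F$.

**Lemma 1.** *There are $L$, $C$ and a procedure, all depending only on $M$, such that for every $\mu$ the procedure returns an index with law exactly $F$. It makes at most $C$ oracle calls in expectation. With probability at least $1-1/M$, it makes no slow call.*

The observations for different labels can share one clock. Record the arrivals of each label on its own *tape*. A *probe* draws $X\sim\nu$ using separate model calls, and reads the tape of $X$ from the point where its previous read ended. Times within a probe are measured from that point. The clock advances only when a read goes beyond the recorded data. Its final value is thus the largest total length read from a single tape.

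Put $u=H/M$, and let $\mu$ be the law of $up_X$ given $\tau>u$. To answer either oracle, make probes, each stopped at its first arrival, until one has no arrival by time $u$. Then continue that probe as follows:

- For a cheap call, count the arrivals in $(u,2u]$, stopping early at the $(L+1)$-th.
- For a slow call, read until the first arrival or time $H$. Report $i$ if the arrival lies in $(iu,(i+1)u]$, and $M$ if there is none.

> **Algorithm 3** ($\mathrm{Wait}(H)$ with parameter $M$). Start with fresh tapes.
>
> 1. Make one probe, reading until the first arrival or time $u$. If there is an arrival, return the label.
> 2. Generate $I\sim F$ by Lemma 1. If $I=M$, return nothing.
> 3. Make probes, each read until the first arrival or time $(I+1)u$. Return the label of the first probe whose arrival lies in $(Iu,(I+1)u]$.

**Proposition 4.** *Algorithm 3 implements $\mathrm{Wait}(H)$. With $b_H=\max_x\nu_x\min\{H,1/p_x\}$, its cost is at most*
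$$\mathbb E[\tau\mathbf 1\{\tau\le H\}]+6\,\mathbb E\min\{\tau,H/M\}+C_{k,M}(b_H+s_k).$$

The leading term charges only for successful waits. Inserting this bound into (2) gives Theorem 2.

## 5. Application to vocabularies and sequence models

### 5.1 Finite vocabularies

Let $\alpha>1$ and $|\mathcal X|=K$. Chebyshev's sum inequality gives $\Lambda\le K$, with equality for the uniform distribution. Also $B=s_k\le K^{1-1/k}$. Letting $K\to\infty$ and then $\delta\to0$ in Theorems 1 and 2 yields
$$\lim_{K\to\infty}\ \frac1K\ \inf_{\text{exact samplers}}\ \sup_p\ \mathbb ET=\lceil\alpha\rceil-\alpha .$$
The normalized minimax cost is a sawtooth function of $\alpha$. It vanishes at each integer and jumps to one immediately afterwards. Table 1 compares it with earlier work.

| Exponent | Previous exact sampler | Optimal cost |
|---|---|---|
| $1<\alpha<2$ | $K+K^{\alpha-1}$ [2] | $(2-\alpha+o(1))K$ |
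| non-integer $\alpha>2$ | $\lfloor\alpha\rfloor K^{\alpha-1}+K$ [2] | $(\lceil\alpha\rceil-\alpha+o(1))K$ |
| integer $\alpha\ge2$ | $O(K^{1-1/\alpha})$ [3] | $\Theta(K^{1-1/\alpha})$ [3] |

*Table 1: Worst-case expected number of model calls on $K$ symbols.*

### 5.2 Sequence models

The leading constant is sharp whenever the target has no heavy atom. Let $\alpha>1$ be non-integer. Jensen's inequality gives $Z_k/Z_\alpha=\sum_xq_xp_x^\varepsilon\ge\Lambda^{-\varepsilon}$. Moreover, $Z_\alpha=p_{\max}^\alpha/q_{\max}\ge\Lambda^{-\alpha}/q_{\max}$. Multiplying these bounds gives
$$B\le q_{\max}^{1/k}\,\Lambda .$$

For example, let the model output $d$ independent tokens from a fixed distribution $\pi$ on a finite vocabulary, with $\pi$ not a point mass. Then $q_{\max}\to0$ as $d\to\infty$, and the optimal cost is
$$(k-\alpha+o(1))\left(\frac{Z_{\alpha-1}(\pi)}{Z_\alpha(\pi)}\right)^d .$$
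The sampler is not told that the tokens are independent. For $\alpha>2$, this is exponentially smaller than (1).

With $\pi=(0.8,0.2)$ and temperature $0.4$, the optimal cost grows like $(15/11)^d\approx1.364^d$, while (1) grows like $1.694^d$. At the lower temperature $1/3$, the optimal cost grows only like $1.244^d$.

## 6. Conclusion

We determined the optimal cost of exact black-box tempering at every non-integer exponent and every discrete distribution. It is governed by the time needed to see a label drawn from the target, and its leading coefficient is $\lceil\alpha\rceil-\alpha$. The method of [2] is therefore optimal up to a constant factor for $1<\alpha<2$, and can be exponentially slower than necessary for $\alpha>2$. The constant $C_{\alpha,\delta}$ produced by our proof is large, and it is not uniform as $\alpha$ approaches an integer. Algorithm 2 with the direct waiting routine is much simpler and still has the optimal order.

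## Supplementary Material

Besides textbook facts, we use two published results.

**Fact 1** ([6]; see also [5]). Given $a\in(0,1)$ and independent flips of a coin with unknown bias $\rho$, where $2\rho\le1-a$, one can produce a coin of bias exactly $2\rho$ with $O(1/a)$ flips in expectation.

**Fact 2** (concave-function inequality [14]). For nonnegative variables $\xi_j$ adapted to a filtration $(\mathcal F_j)$,
$$\mathbb E\Big(\sum_j\xi_j\Big)^{1/2}\le2\,\mathbb E\Big(\sum_j\mathbb E[\xi_j\mid\mathcal F_{j-1}]\Big)^{1/2}.$$

### A. Proofs of Theorem 1 and Proposition 1

Assume the hypothesis of Proposition 1. Necessarily $\gamma\ge1$, and an exact sampler has $\gamma=1$. Let $N_x$ be the number of copies of $x$ among the $T$ samples.

Fix $x$ with $0<p_x<1$. For $z>0$, multiply the weight of $x$ by $z$ and renormalize. The likelihood ratio of a stopped transcript under this new distribution, relative to $p$, is $z^{N_x}(1+(z-1)p_x)^{-T}$. Applying the hypothesis to the new distribution gives
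$$\mathbb E\Big[z^{N_x}\big(1+(z-1)p_x\big)^{-T}\mathbf 1\{Y=x\}\Big]\le\frac{\gamma z^\alpha q_x}{1+(z^\alpha-1)q_x}.\tag{3}$$

For $z<1$, the factor involving $T$ is at least one. Hence, for every $n$,
$$z^n\Pr(N_x=n,\,Y=x)\le\gamma z^\alpha q_x/(1-q_x).$$
Letting $z\to0$ excludes every $n<\alpha$. Therefore
$$N_Y\ge k\quad\text{almost surely}.\tag{4}$$

This also holds when $p$ is a point mass at $x$, since its finite transcripts have positive likelihood when $p_x=1/2$. In that case $T\ge k$ and $\Lambda=B=1$, so both claims follow. Assume from now on that $p$ is not a point mass.

*The waiting bound.* Let $\gamma=1$ and $t_x=\mathbb E[T\mid Y=x]$. If $t_x$ is finite, then (3), (4) and Jensen's inequality give, for $z>1$,
$$z^k\big(1+(z-1)p_x\big)^{-t_x}\le\frac{z^\alpha}{1+(z^\alpha-1)q_x}.$$
Both sides equal one at $z=1$. Comparing right derivatives there gives $k-p_xt_x\le\alpha(1-q_x)$. Thus $t_x\ge(k-\alpha)/p_x$, which also holds if $t_x=\infty$. Averaging over $x\sim q$ gives $\mathbb ET\ge(k-\alpha)\Lambda$.

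*The bound by $B$.* By (4), the event $T\le t$ requires $k$ equal labels among the first $\lfloor t\rfloor$ samples. Its probability is at most $\binom{\lfloor t\rfloor}{k}Z_k\le(t/s_k)^k$. Hence
$$\mathbb ET\ge\int_0^{s_k}\big(1-(t/s_k)^k\big)\,dt\ge s_k/2 .$$
Wald's identity and (4) also give $p_x\mathbb ET=\mathbb EN_x\ge kq_x$ for every $x$. This proves Theorem 1.

*The tail bound.* We may assume $tp_{\max}<1$. Take $z=1/(tp_x)>1$ in (3). On $\{T\le t\}$ we have $(1+(z-1)p_x)^{-T}\ge e^{-1}$, so
$$\Pr(T\le t,\,Y=x)\le e\gamma\, q_x\,(tp_x)^{k-\alpha}.$$
Summing over $x$ proves Proposition 1. ∎

*Infinite alphabets with $\alpha<1$.* Suppose an exact sampler exists. Under the point mass at $x$, it returns $x$ within some number $t\ge1$ of draws with probability at least $1/2$. Now move mass $1/(2t)$ evenly onto $n$ other labels. The sampler still returns $x$ with probability at least $1/4$. But $q_x\to0$ as $n\to\infty$, a contradiction.

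### B. Proofs of Propositions 2 and 3

Fix an integer $j\ge1$, and let $J$ be the first time at which some label has arrived $j$ times. Put
$$h_x(m)=\Pr(\mathrm{Poisson}(mp_x)<j),\qquad A(m)=\prod_xh_x(m)=\Pr(J>m).$$
We first show that
$$\mathbb EJ\le C_js_j,\qquad \mathbb E[J^rA(J)]\ge\tfrac18(s_j/2)^r\quad(r>0).\tag{5}$$

Since $s_jp_x\le1$, we have $1-h_x(s_j)\ge(s_jp_x)^j/(e\,j!)$. Thus $A(s_j)\le\exp(-1/(e\,j!))$. Applying this to consecutive windows of length $s_j$ gives the first bound.

A union bound gives $\Pr(J\le s_j/2)\le2^{-j}/j!\le1/2$. Let $J'$ be an independent copy of $J$. Since $J$ has no atoms, $\mathbb E[J^rA(J)]=\frac12\mathbb E\min\{J,J'\}^r$. This gives the second bound.

*Proof of Proposition 2.* Condition on $m$ and write $\lambda=mp_x$. A trial returns $x$ with probability
$$\prod_{y\ne x}h_y(m)\sum_{n=j}^{2j-1}\frac{e^{-\lambda}\lambda^n}{n!}\frac{\binom nj}{\binom{2j-1}j}=\frac{A(m)\,m^j}{j!\binom{2j-1}j}\;p_x^j .$$
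The trials are independent and identically distributed, so the output has the required law. By (5), a trial succeeds with probability bounded below in terms of $j$ alone. Each trial costs $2\,\mathbb EJ$, and Wald's identity completes the proof. ∎

*Proof of Proposition 3.* Take $j=k$, condition on $m$, and write $\lambda=mp_x$. For $N\sim\mathrm{Poisson}(\lambda)$ we have $\mathbb E[N\mathbf 1\{N\le k\}]=\lambda h_x(m)$. The probability that a trial takes the short branch and returns $x$ is therefore
$$\frac{\nu_xA(m)}{1+w}\int_0^1(v^{-\beta}-1)\,\lambda e^{-\lambda v}\,dv .$$
For the long branch, it is
$$\frac{\nu_xA(m)}{1+w}\int_0^\infty\min\{1,v^{-\beta}\}\,\lambda e^{-\lambda v}\,dv .$$
The two integrals sum to $\Gamma(\varepsilon)\lambda^\beta$.

Put $\kappa=\mathbb E[J^\beta A(J)]/(1+w)$. A trial returns $x$ with probability $\kappa\Gamma(\varepsilon)p_x^\alpha/Z_{k-1}$. This proves exactness. The success probability of a trial is
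$$P=\kappa\,\Gamma(\varepsilon)Z_\alpha/Z_{k-1}>0.$$

Given $m$, the density of $H$ is at most $m^\beta\beta H^{-1-\beta}$, and $\mathrm{Wait}$ is called with probability $A(m)/(1+w)$. All other steps cost at most $C_ks_k$ on average. The expected cost of a trial is thus at most
$$\kappa\int_0^\infty W(H)\,\beta H^{-1-\beta}\,dH+C_k(1+C_0)s_k .$$

By Wald's identity, it remains to divide by $P$. Jensen's inequality gives $Z_{k-1}/Z_\alpha=\sum_xq_xp_x^{-\beta}\le\Lambda^\beta$. Also $(1+w)/\Gamma(\varepsilon)=(\varepsilon+k\beta)/\Gamma(1+\varepsilon)\le2k$. Together with (5), these give $1/P\le C_k(\Lambda/s_k)^\beta$, which proves (2). ∎

### C. Proof of Lemma 1

We build a cheap sampler whose output probabilities lie just below $F$, and then supply the missing mass with the slow oracle. Sampling from a lower approximation and a residual is a standard device for exact simulation [4, 5]. Constants in this proof depend only on $M$. Put $\eta=1/(6M^2)$.

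*Step 1: estimating $F$ from counts.* The functions $e^{-\lambda}\lambda^n$, $n\ge0$, span a dense subspace of $C_0[0,\infty)$. Indeed, suppose a finite signed measure annihilates them. Its Laplace transform is analytic on $(0,\infty)$ and has all derivatives zero at $1$, so the measure is zero.

Approximate $f_i-f_i(\infty)$ within $\eta/2$ from this span. Then change the coefficient of $e^{-\lambda}$ by at most $\eta/2$ to make the approximation exact at zero. This gives an integer $L$ and bounded functions $g_i$ on the nonnegative integers such that
$$g_i(0)=f_i(0),\qquad g_i(n)=f_i(\infty)\ \text{ for } n>L,$$
$$\sup_{\lambda\ge0}\big|\mathbb Eg_i(\mathrm{Poisson}(\lambda))-f_i(\lambda)\big|\le\eta .$$
A cheap call determines every $g_i(N)$.

We also have $\Pr(g_i(N)\ne0\mid\lambda)\le Cf_i(\lambda)^{1/(2M)}$, by the following four cases:

- If $\lambda\le1$ and $i<M$, the probability is at most $\lambda$, and $f_i\ge e^{-M}\lambda/2$.
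- If $\lambda\le1$ and $i=M$, then $f_i\ge e^{-M}$.
- If $\lambda>1$ and $i>1$, the probability is at most $\Pr(N\le L\mid\lambda)\le Ce^{-\lambda/2}$, and $f_i\ge e^{-M\lambda}/2$.
- If $\lambda>1$ and $i=1$, then $f_i\ge1/2$.

Averaging over $\mu$ and applying Jensen's inequality gives
$$\Pr(g_i(N)\ne0)\le CF_i^{1/(2M)}.\tag{6}$$

*Step 2: a cheap lower approximation.* The routine $\mathrm{Guess}$ makes $R$ cheap calls. It computes the averages $\hat g_i$ of $g_i(N)$ and the weights $\omega_i=(\hat g_i-3\eta)_+$. If $\sum_i\omega_i\le1$, it returns $i$ with probability $\omega_i$. In all remaining cases it abstains. Let $G_i$ be its overall probability of returning $i$.

By Hoeffding's inequality, the event $\mathcal E=\{\max_i|\hat g_i-F_i|\le2\eta\}$ fails with probability at most $\Delta_R=2Me^{-cR}$. On $\mathcal E$,
$$F_i-5\eta\le\omega_i\le(F_i-\eta)_+ .$$
Take $R$ large enough that $\Delta_R\le\eta/2$. Then $\mathrm{Guess}$ abstains with probability at most $5\eta M+\eta/2\le1/M$.

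We claim that, for $R$ sufficiently large and for every $\mu$,
$$G_i\le(1-\eta/2)F_i\qquad\text{for all } i.\tag{7}$$
If $F_i\ge\eta$, this follows from $G_i\le F_i-\eta+\Delta_R$.

If $F_i<\eta$, returning $i$ requires $\mathcal E$ to fail. Once $R\ge4M\|g_i\|_\infty/(3\eta)$, it also requires at least $4M$ of the $R$ values $g_i(N)$ to be nonzero. By (6) and a union bound,
$$G_i\le\min\{\Delta_R,\ (CR)^{4M}F_i^2\}\le\Delta_R^{1/2}(CR)^{2M}F_i .$$
The last coefficient tends to zero as $R\to\infty$, which proves (7).

*Step 3: the residual.* Run $\mathrm{Guess}$ and return its answer if it gives one. If it abstains, repeat the following round: obtain $i$ from the slow oracle, and accept it with probability $1-G_i/F_i$.

The accepted index has law $(F_i-G_i)/(1-\sum_lG_l)$, so the overall output has law $F$. By (7), the expected number of rounds is at most $2/\eta$. Slow calls occur only after an abstention.

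It remains to produce a coin of bias $G_i/F_i$. We do this in three moves.

1. Repeatedly choose, by a fair coin, between a fresh run of $\mathrm{Guess}$ and a slow call, until the result is $i$. This takes at most $2/F_i$ repetitions on average. The last choice is $\mathrm{Guess}$ with probability $\rho=G_i/(F_i+G_i)$.
2. By (7), $2\rho\le1-\eta/4$. Fact 1 gives a coin of bias $2\rho$ from $O(1/\eta)$ coins of bias $\rho$ on average.
3. Flip this coin. On tails, report $0$. On heads, report $1$ with probability $1/2$, and otherwise flip again. This takes at most two flips on average, and reports $1$ with probability $\rho/(1-\rho)=G_i/F_i$.

Given $i$, a round makes at most $C/F_i$ oracle calls in expectation. Since $i$ has law $F$, its unconditional expected number of calls is at most $CM$. ∎

### D. Proof of Proposition 4

All decisions use only the parts of the tapes that have been read, and each read ends at a stopping time. By the strong Markov property, each probe sees a Poisson process independent of everything used before, given its label.

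Put $S=\Pr(\tau>u)$. For $i<M$ we have $SF_i=\Pr(iu<\tau\le(i+1)u)$. Algorithm 3 therefore returns $x$ with probability
$$\Pr(X=x,\tau\le u)+\sum_{i<M}SF_i\Pr\big(X=x\mid iu<\tau\le(i+1)u\big)=\Pr(X=x,\tau\le H).$$
This is the law required of $\mathrm{Wait}(H)$.

*The number of probes.* Let $n$ be the total number of probes. Step 2 is reached with probability $S$, and each oracle call takes $1/S$ probes on average. Given $I=i$, Step 3 takes $1/(SF_i)$ probes on average. Lemma 1 and Wald's identity give
$$\mathbb En\le1+C_M+M.\tag{8}$$
Drawing the labels of the probes thus costs at most $C_{k,M}s_k$.

*The clock.* Let probe $j$ have label $X_j$ and read length $r_j$, with $r_j=0$ for $j>n$. Suppose the reads of one label have total length $\ell$ and largest length $r_*$. Summing over those reads,
$$\sum_{i\ne j}r_ir_j\ge\ell^2-r_*\ell\ge(\ell-r_*)^2.$$
The final value of the clock is therefore at most
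$$\max_jr_j+\Big(\sum_j\xi_j\Big)^{1/2},\qquad \xi_j=2r_j\sum_{i<j}r_i\mathbf 1\{X_i=X_j\}.\tag{9}$$
This final value is a stopping time of the clock, so its expectation equals the expected number of model calls spent on the tapes.

*The longest read.* Step 1 has expected length $\mathbb E\min\{\tau,u\}$. Reads for cheap calls have length at most $2u$. Reads for slow calls have length at most $H$, and occur with probability at most $S/M$. Reads in Step 3 have length at most $(I+1)u$. Hence
$$\begin{aligned}\mathbb E\max_jr_j&\le\mathbb E\min\{\tau,u\}+3Su+\sum_{i<M}SF_i\,(i+1)u\\&\le\mathbb E[\tau\mathbf 1\{\tau\le H\}]+5\,\mathbb E\min\{\tau,u\}.\end{aligned}\tag{10}$$
Here we used $Su\le\mathbb E\min\{\tau,u\}$, and $(i+1)u\le\tau+u$ on the $i$-th bin.

*Repeated labels.* Let $\mathcal F_j$ be generated by the first $j$ probes and the internal randomness of Algorithm 3. A read lasts at most $H$ and ends no later than its $(L+1)$-th arrival. Consequently,
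$$\mathbb E[r_j\mid\mathcal F_{j-1},X_j]\le(L+1)\min\{H,1/p_{X_j}\}\,\mathbf 1\{n\ge j\}.$$
This has two consequences. First,
$$\sum_j\mathbb E[\xi_j\mid\mathcal F_{j-1}]\le2(L+1)\,b_H\;n\sum_ir_i .$$
Second, since $\min\{H,1/p_x\}\le2M(1-e^{-p_xu})/p_x$,
$$\mathbb E\sum_ir_i\le2M(L+1)\;\mathbb En\;\mathbb E\min\{\tau,u\}.$$
Fact 2, the Cauchy–Schwarz inequality and (8) now give
$$\mathbb E\Big(\sum_j\xi_j\Big)^{1/2}\le C_M\big(b_H\,\mathbb E\min\{\tau,u\}\big)^{1/2}\le\mathbb E\min\{\tau,u\}+C_M^2\,b_H .$$
Combining this with (9), (10) and the cost of the labels proves the proposition. ∎

### E. Proof of Theorem 2

For integer $\alpha$, use Proposition 2. Otherwise, run Algorithm 2 with Algorithm 3 as its waiting routine. This sampler is exact by Propositions 3 and 4. For the cost bound, we may assume $\Lambda<\infty$.

Let $\mathcal I[W]$ denote the first term of (2). For $t>0$,
$$\int_0^\infty t\,\mathbf 1\{t\le H\}\,\beta H^{-1-\beta}\,dH=t^\varepsilon,\qquad\int_0^\infty\min\{t,H/M\}\,\beta H^{-1-\beta}\,dH=\frac{M^{-\beta}t^\varepsilon}{\varepsilon}.$$
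Moreover,
$$\mathbb E\tau^\varepsilon=\Gamma(1+\varepsilon)\sum_x\nu_xp_x^{-\varepsilon}=\varepsilon\,\Gamma(\varepsilon)\,\frac{Z_{\alpha-1}}{Z_{k-1}}.$$
It follows that
$$\mathcal I\big[\mathbb E[\tau\mathbf 1\{\tau\le H\}]\big]=\varepsilon\Lambda,\qquad\mathcal I\big[\mathbb E\min\{\tau,H/M\}\big]=M^{-\beta}\Lambda .$$
The second identity with $M=1$ is the claim made in Section 4.2.

The quantity $\nu_x\min\{H,1/p_x\}$ is nondecreasing in $p_x$ for $k\ge2$, and nonincreasing for $k=1$. Hence a single label $x_*$ attains $b_H$ for all $H$, and
$$\mathcal I[b_H]=\frac{q_{x_*}}{\Gamma(1+\varepsilon)\,p_{x_*}}\le2B .$$

Propositions 3 and 4 therefore give
$$\mathbb ET\le(\varepsilon+6M^{-\beta})\Lambda+C_{k,M}\big(B+s_k^\varepsilon\Lambda^\beta\big).$$
Choose $M$ so that $6M^{-\beta}\le\delta\varepsilon/2$. Since $\varepsilon+\beta=1$, Young's inequality gives
$$C_{k,M}\,s_k^\varepsilon\Lambda^\beta\le\tfrac12\delta\varepsilon\Lambda+C_{\alpha,\delta}\,s_k .$$
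As $s_k\le B$ and $\varepsilon=k-\alpha$, we conclude that
$$\mathbb ET\le(1+\delta)(k-\alpha)\Lambda+C_{\alpha,\delta}B .\qquad∎$$
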